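\documentclass[letterpaper, 10pt, onecolumn]{ieeeconf}

\usepackage{mathptmx}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\def\<{\leqslant}
\def\>{\geqslant}
\def\mR{{\mathbb R}}
\def\rT{\mathrm{T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\x{\times}
\def\eps{\epsilon}
\def\cN{{\mathcal N}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\bs{{\mathbf s}}
\def\wh{\widehat}

\title{\LARGE \bf
A geometric gain margin between periodic regimes and chaos in feedback systems with a convex backlash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper studies a stable linear plant in feedback with a backlash specified by an arbitrary convex body $\Theta$. We ask for which gains all trajectories converge to periodic regimes under all bounded periodic inputs, and answer in terms of an index $\kappa(\Theta)\in[0,1]$ built from the tangent hyperplanes of $\Theta$. For a first-order lag with negative feedback of gain $k>0$, convergence holds if and only if $k\<\kappa(\Theta)$. At any higher gain, some trigonometric polynomial inputs of arbitrarily large amplitude produce chaos. For any stable plant with a symmetric positive definite static gain, we prove convergence below one multiple of $\kappa(\Theta)$ and chaos above another. The latter assumes that the input can steer the output and that the loop is stable when closed linearly along any subspace. The index is positive for polytopes and, in the plane, exactly for bodies with a porous set of normals. It is zero for every strongly convex or smooth body in dimension at least two, where arbitrarily weak feedback therefore admits chaos.
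\end{abstract}

\section{\bf Introduction}
\label{sec:intro}

A stable linear plant responds to a periodic input by settling into a motion of the same period, and a sufficiently weak linear feedback does not change this. An isolated backlash behaves in a similar way. In its standard multidimensional model \cite{KP_1989}, which is a Moreau sweeping process \cite{M_1977} with a translated convex set, every response to a periodic input approaches a periodic one \cite{K_1996} (see also \cite{CGV_2021,GM_2017}). It is natural to ask how much feedback can be applied through the backlash before the interconnection loses this property.

The available answers are mostly sufficient conditions. Frequency criteria for the stability of loops with hysteresis were developed in \cite{Y_1965,BY_1979,LR_2003}, and convergence to forced regimes has been derived from monotonicity or passivity in \cite{KMNR_2017,G_2024}. Converse passivity theorems \cite{KS_2017} refer to a whole class of feedback elements, and so do not decide the matter for a given backlash. For general nonlinear systems, convergence under constant inputs is compatible with chaos under periodic ones \cite{S_2009}.

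Our starting point is the work of Vladimirov and Petersen \cite{VP_2019}. They showed that a strongly convex backlash dissipates the deviation between trajectories in proportion to the distance travelled by its output. This gave exponential convergence for periodic inputs of large amplitude and suitable shape. Their work leaves open what happens for the remaining inputs, and which geometric property of the backlash governs convergence under all of them.

The present paper identifies this property. To a convex body $\Theta$ we assign an index $\kappa(\Theta)$ which measures how much length a vector must lose when it is displaced by projections onto tangent hyperplanes of $\Theta$. For the plant $\dot x=-x-kz+w$, where $z$ is the output of the backlash driven by $x$, the index is exactly the gain margin: there is convergence for all bounded periodic inputs $w$ if $0<k\<\kappa(\Theta)$, and chaos for some of them if $k>\kappa(\Theta)$ (Theorem~\ref{th:exact}). For stable plants of any order, with a symmetric positive definite static gain and an input which can steer the output, the same index decides whether a small-gain theorem exists (Corollary~\ref{cor:weak}). It exists for polytopes, and fails for every strongly convex body in dimension two or higher.

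Several ingredients are borrowed. The inequality which defines $\kappa(\Theta)$ is a uniform version of Halperin's inequality for products of projections \cite{H_1962}, or of the averagedness of nonexpansive maps \cite{BC_2017}. For finitely many subspaces of a finite-dimensional space, it is known \cite{KKM_2011}. The almost lossless rotation of a vector by many projections is a familiar device \cite{KP_2017}, and products of tangent projections also describe derivatives of reflected Brownian flows \cite{B_2009}. For polytopes, a qualitative small-gain argument could alternatively be based on the Lipschitz estimates of \cite{DT_1999}. What is added here is that the best constant in the projection inequality separates convergence from chaos in the closed loop, with no regularity assumed of the body.

The material is arranged as follows. Section~\ref{sec:sys} describes the systems and the two types of behaviour. Section~\ref{sec:index} defines the index and studies its positivity. Section~\ref{sec:dev} represents the deviation between trajectories in terms of projections. Section~\ref{sec:small} proves convergence for small gains, Section~\ref{sec:chaos} constructs chaotic regimes, and Section~\ref{sec:exact} closes the gap between the two for first-order plants. Section~\ref{sec:conc} discusses the scope of the results. Appendices~A and B contain lemmas on metric projections and topological horseshoes.

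\section{\bf Feedback systems with a convex backlash}
\label{sec:sys}

Following \cite{VP_2019}, we study the system
\begin{gather}
\label{xy}
 \dot x=Ax+Bw+Ez,\qquad y=Cx,\\
\label{back}
 q:=z-y\in\Theta,\qquad \dot z\in N_\Theta(q),
\end{gather}
with a locally integrable $\mR^m$-valued input $w$ and absolutely continuous signals $x$ in $\mR^n$ and $y,z$ in $\mR^p$. Relations involving time derivatives hold almost everywhere. The set $\Theta\subset\mR^p$ is a convex body, that is, a convex compact with nonempty interior. We place the origin in its interior, and
$$
 N_\Theta(q):=\{\nu\in\mR^p:\ \nu^\rT(u-q)\>0\ {\rm for\ all}\ u\in\Theta\}
$$
is the cone of inward normals. Several backlashes are covered by taking a Cartesian product for $\Theta$. We write $|\cdot|$ for the Euclidean norm, $\|u\|_K:=\sqrt{u^\rT Ku}$ for a symmetric matrix $K\succcurlyeq0$, and $P_S$ for the metric projection onto a closed convex set $S$.

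The following facts are standard \cite{KP_1989,M_1977,K_1996}. The initial value problem has a unique solution, which depends continuously on the initial state, and $|\dot z|\<|\dot y|$. For a given absolutely continuous $y$, the catching-up scheme
\begin{equation}
\label{catch}
 q^{j+1}=P_\Theta\big(q^j-y(t_{j+1})+y(t_j)\big),\qquad q^0=q(0),
\end{equation}
converges to $q$ uniformly on bounded intervals as the mesh of the grid $(t_j)$ tends to zero. Any two solutions of (\ref{back}) satisfy
\begin{equation}
\label{mono}
 (q_1-q_2)^\rT(\dot z_1-\dot z_2)\<0,
 \qquad
 \frac{\rd}{\rd t}|q_1-q_2|\<|\dot y_1-\dot y_2|.
\end{equation}

The matrix $A$ is assumed to be Hurwitz throughout. We put
\begin{equation}
\label{FK}
 F:=A+EC,\qquad K:=CA^{-1}E.
\end{equation}
The matrix $F$ governs the loop without backlash. Since $\dot x=Fx+Bw+Eq$, all trajectories are bounded when $F$ is Hurwitz and $w$ is bounded. The matrix $K$ is the \emph{static gain}: with $w=0$, a constant $z$ produces the steady output $-Kz$. Thus $K\succ0$ corresponds to negative feedback.

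The system is said to be \emph{convergent} if, for every $T>0$ and every bounded $T$-periodic input, each trajectory $(x,z)$ approaches a $T$-periodic trajectory as $t\to+\infty$. The limit may depend on the initial state, as it does for $w=0$.

The system is said to be \emph{chaotic} under a given $T$-periodic input if there are two disjoint compact sets $S_0,S_1$ of states with the following property. For every binary sequence $(i_j)_{j\>0}$, some trajectory is in $S_{i_j}$ at time $jT$ for all $j$, and this trajectory can be chosen $JT$-periodic if the sequence is $J$-periodic. The Poincar\'e map then has periodic points of all least periods and topological entropy at least $\ln 2$. In particular, such a system is not convergent.

\section{\bf Dissipation index of a convex body}
\label{sec:index}

A boundary point of $\Theta$ is \emph{regular} if it has only one supporting hyperplane. Let $\cN$ be the closure of the set of unit inward normals at regular points. The body is the intersection of its supporting half-spaces at regular points \cite[Theorem~18.8]{R_1970}. Since it is bounded,
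\begin{equation}
\label{span}
 \min_{\nu\in\cN}\nu^\rT u<0\qquad{\rm for\ all}\ u\ne0.
\end{equation}
Let $\cL$ be the closure of the set of finite products of the matrices $I_p-\nu\nu^\rT$, $\nu\in\cN$, including the empty product $I_p$. Let $\cM$ be the convex hull of $\cL$. Both are compact sets of contractions, closed under multiplication and transposition. By the convergence of cyclic projections \cite{H_1962}, $\cL$ contains the orthogonal projection onto $\nu_1^\bot\cap\ldots\cap\nu_j^\bot$ for any $\nu_1,\ldots,\nu_j\in\cN$.

A symmetric matrix $K\succcurlyeq0$ of order $p$ will be called \emph{admissible} for $\Theta$ if
\begin{equation}
\label{adm}
 \|u-Mu\|_K^2\<|u|^2-|Mu|^2,\qquad u\in\mR^p,\ M\in\cL.
\end{equation}
By convexity, (\ref{adm}) then holds for all $M\in\cM$. The \emph{dissipation index} of $\Theta$ is
\begin{equation}
\label{kappa}
 \kappa=\kappa(\Theta):=\inf\Big\{\frac{|u|^2-|Mu|^2}{|u-Mu|^2}:\ M\in\cL,\ Mu\ne u\Big\},
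\end{equation}
so that $kI_p$, with $k\>0$, is admissible if and only if $k\<\kappa$. A single projection shows that $\kappa\<1$. The index is unchanged by rotations and dilations of $\Theta$. For a Cartesian product, $\cL$ consists of block diagonal matrices, and the index is the smallest of the indices of the factors. In particular, $\kappa=1$ for intervals and rectangular boxes.

The body is \emph{smooth} if all its boundary points are regular. It is \emph{strongly convex} if there is an $R$ such that $\Theta$ lies in the ball of radius $R$ about $u+R\nu$ for every boundary point $u$ and unit inward normal $\nu$ at $u$. A subset of the unit circle is \emph{porous} if there is a $c>0$ such that every arc of length $\theta\<\pi/2$ contains an open subarc of length $c\theta$ which misses the subset. We write $\pm\cN:=\cN\cup(-\cN)$.

\begin{thm}
\label{th:geom}
(a) If $\Theta$ is a polytope, then $\kappa>0$.
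(b) If $p\>2$ and $\Theta$ is strongly convex or smooth, then $\kappa=0$.
(c) If $p=2$, then $\kappa>0$ if and only if $\pm\cN$ is porous.
\hfill$\square$
\end{thm}
\begin{proof}
It suffices to consider finite products in (\ref{kappa}). Let $u_j=(I_p-\nu_j\nu_j^\rT)u_{j-1}$ for $j=1,\ldots,J$, where $\nu_j\in\pm\cN$ and $|u_0|=1$, and put $\eps:=\sqrt{1-|u_J|^2}$.

(a) We show by induction on the size of a finite set $S$ of normals that $|u_0-u_J|\<c_S\eps$ for all products with normals from $S$. This is trivial for the empty set. By the induction hypothesis, we may assume that the product uses all of $S$. Let $j$ be the first step by which it has done so. Then $|u_i-u_0|\<c\eps$ for $i<j$, where $c$ is the largest of the constants for proper subsets of $S$, and $|u_j-u_{j-1}|\<\eps$. Each $\nu\in S$ is orthogonal to one of $u_1,\ldots,u_j$, whence $|\nu^\rT u_0|\<(c+1)\eps$. The component $u'$ of $u_0$ in the span of $S$ is therefore bounded by a multiple of $\eps$ depending only on $S$. The other component is fixed by the projections, so that $|u_0-u_J|\<2|u'|$. This proves (a), because $\cN$ is finite for a polytope.

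(b) Given $\nu_0,\ldots,\nu_J\in\pm\cN$, take $u_0$ orthogonal to $\nu_0$ in a plane containing $\nu_0$ and $\nu_J$. Then $|u_{j-1}|^2-|u_j|^2=((\nu_j-\nu_{j-1})^\rT u_{j-1})^2$ and $|u_0-u_J|\>|\nu_J^\rT u_0|$. Hence
\begin{equation}
\label{chain}
 \kappa\sin^2\angle(\nu_0,\nu_J)\<\sum_{j=1}^J|\nu_j-\nu_{j-1}|^2.
\end{equation}
Suppose that for every $J$ there is a great circle arc, of some length $0<\theta\<\pi/2$, all of whose points are within angular distance $\theta/J$ of $\pm\cN$. Divide it into $J$ equal parts and choose the $\nu_j$ within this distance of the division points. For $J\>4$, (\ref{chain}) gives $\kappa(2\theta/\pi-2\theta/J)^2\<9\theta^2/J$, and so $\kappa=0$.

Such arcs exist near any Lebesgue density point of $\cN$. It thus remains to check that $\cN$ has positive measure on the sphere. For a smooth body, it is the whole sphere. For a strongly convex body, boundary points $u,u'$ with unit inward normals $\nu,\nu'$ satisfy $|u-u'|^2\<2R\nu^\rT(u'-u)$ and the symmetric inequality. Adding them gives $|u-u'|\<R|\nu-\nu'|$. The regular points therefore form a Lipschitz image of a subset of $\cN$. Since they have full surface measure \cite[Section~2.2]{S_2014}, $\cN$ cannot be a null set.

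(c) If $\pm\cN$ is not porous, the arcs used in (b) exist, and $\kappa=0$. Let it be porous with a constant $c$. If $\eps^2\>1/2$, then $|u_0-u_J|\<2\<3\eps$. Otherwise, all $|u_j|^2$ exceed $1/2$, and the $u_j$ have polar angles $\varphi_j\in\mR$ with $|\varphi_j-\varphi_{j-1}|<\pi/2$. Put $\theta:=\min(|\varphi_J-\varphi_0|,\pi/2)$. The directions of $u_1,\ldots,u_J$ lie in a rotated copy of $\pm\cN$. Hence, if $\theta>0$, an open interval of length $c\theta$ between $\varphi_0$ and $\varphi_J$ contains no $\varphi_j$. Some step jumps over it, so that $\eps^2\>\frac12\sin^2(c\theta)\>2c^2\theta^2/\pi^2$. Consequently,
$$
 |u_0-u_J|\<2\theta+1-|u_J|\<(\sqrt2\,\pi/c+1)\eps,
$$
which shows that $\kappa>0$.
\end{proof}

For a regular $2N$-gon, $N$ consecutive projections take a vector $u$ parallel to an edge to $-\cos^N(\pi/N)u$. Its index is therefore at most $1-\cos^N(\pi/N)\<\pi^2/(2N)$. Part (c) shows that infinitely many edges are also compatible with a positive index. If, apart from finitely many, the normals have polar angles $2^{-j}$, $j=1,2,\ldots$, then $\kappa>0$, whereas the angles $1/j$ give $\kappa=0$.

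The link between (\ref{adm}) and feedback is the following identity. For a symmetric $K\succ0$ and $M\in\cM$, define
\begin{equation}
\label{hat}
 \Gamma:=I_p+K,\qquad \wh M:=M\Gamma-K=I_p-(I_p-M)\Gamma.
\end{equation}
With $u:=\Gamma Z$, we have $\wh MZ=Z-(u-Mu)$, and expansion of the square gives
\begin{equation}
\label{key}
 \|\wh MZ\|_\Gamma^2-\|Z\|_\Gamma^2=\|u-Mu\|_K^2+|Mu|^2-|u|^2.
\end{equation}
Thus $K$ is admissible if and only if all the matrices $\wh M$ are nonexpanding in the norm $\|\cdot\|_\Gamma$. Note also that $\wh{M^\rT}$ is the adjoint of $\wh M$ for the corresponding inner product.

\section{\bf Deviations between system trajectories}
\label{sec:dev}

For two trajectories of (\ref{xy}), (\ref{back}) with a common input, let $X,Y,Z,Q$ denote the differences of the signals $x,y,z,q$, so that
$$
 \dot X=AX+EZ,\qquad Y=CX,\qquad Q=Z-Y.
$$
Although the backlash is not differentiable, these deviations obey a variation of constants formula with coefficients in $\cM$.

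\begin{lem}
\label{lem:rep}
For any such pair of trajectories and any $t>0$, there is a measurable function $M:[0,t]\to\cM$ such that, for almost all $r\in[0,t]$,
\begin{equation}
\label{Qrep}
 Q(t)=M(r)Q(r)-\int_r^tM(\tau)\dot Y(\tau)\rd\tau,
\end{equation}
or, equivalently,
\begin{equation}
\label{Zrep}
 Z(t)-Z(r)=-(I_p-M(r))Q(r)+\int_r^t(I_p-M(\tau))\dot Y(\tau)\rd\tau.
\end{equation}
\hfill$\square$
\end{lem}
\begin{proof}
Apply (\ref{catch}) to both backlash inputs on the grid $t_j=jt/J$. By Lemma~\ref{lem:proj} of Appendix~A, the differences of the two sequences satisfy
$$
 Q^{j+1}=M_j\big(Q^j-Y(t_{j+1})+Y(t_j)\big),\qquad M_j\in\cM.
$$
For $r\in[t_j,t_{j+1})$, put $M^J(r):=M_{J-1}\cdots M_j\in\cM$. Iteration yields $Q^J=M^J(r)Q^j-\int_{t_j}^tM^J\dot Y\rd\tau$. Hence (\ref{Qrep}) holds for $M^J$ with an error which vanishes uniformly in $r$ as $J\to+\infty$. A subsequence of $M^J$ converges weakly in $L_2[0,t]$, and its limit $M$ takes values in the convex compact $\cM$. Along this subsequence, $M^JQ$ converges weakly to $MQ$, while the integrals converge boundedly at every $r$. This gives (\ref{Qrep}).
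\end{proof}

The next lemma reduces convergence to two properties of the deviations.

\begin{lem}
\label{lem:conv}
Let $F$ be Hurwitz and the input be bounded and $T$-periodic. Suppose there is a constant $c$ such that, for every pair of trajectories,
\begin{equation}
\label{two}
 \sup_{t\>0}|(X,Z)(t)|\<c|(X,Z)(0)|,
 \qquad
 \lim_{t\to+\infty}\big((X,Z)(t+T)-(X,Z)(t)\big)=0.
\end{equation}
Then each trajectory approaches a $T$-periodic one.
\hfill$\square$
\end{lem}
\begin{proof}
The states $\omega_j:=(x,z)(jT)$ of a trajectory form a bounded sequence. The second relation in (\ref{two}), applied to the trajectory and its shift by $T$, shows that the second differences of $\omega_j$ tend to zero. For fixed $J$, it follows that $\omega_{j+J}-\omega_j=J(\omega_{j+1}-\omega_j)+o(1)$ as $j\to+\infty$. Since $J$ is arbitrary, boundedness forces $\omega_{j+1}-\omega_j\to0$. Any cluster point of the sequence is therefore a fixed point of the Poincar\'e map. The first relation in (\ref{two}), restarted at times $jT$ when $\omega_j$ is close to this point, gives convergence to the corresponding periodic trajectory.
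\end{proof}

\section{\bf Convergence to periodic regimes for small gains}
\label{sec:small}

By (\ref{mono}), the dissipation over an interval $[s,t]$, defined as
\begin{equation}
\label{W}
 W(s,t):=-2\int_s^tQ^\rT\dot Z\rd\tau=|Q(s)|^2-|Q(t)|^2-2\int_s^tQ^\rT\dot Y\rd\tau,
\end{equation}
is the integral of a nonnegative function. When the index is positive, the deviation $Z$ cannot change much without dissipation or a change in $Y$.

\begin{lem}
\label{lem:disp}
If $\kappa>0$, then for all $0\<s<t$,
\begin{equation}
\label{disp}
 \sqrt\kappa\,|Z(t)-Z(s)|\<\sqrt{W(s,t)}+5\int_s^t|\dot Y|\rd\tau.
\end{equation}
\hfill$\square$
\end{lem}
\begin{proof}
Let $M$ be the function from Lemma~\ref{lem:rep}. Put $\rho:=\int_s^t|\dot Y|\rd\tau$ and $\eps(r):=(|Q(r)|^2-|M(r)Q(r)|^2)^{1/2}$, and let $\eps_*$ be the essential supremum of $\eps$ over $[s,t]$. Since $0\preccurlyeq I_p-M^\rT M\preccurlyeq I_p$, we have $|(I_p-M^\rT M)Q|\<\eps$. By (\ref{Qrep}), this implies $|Q(r)-M(r)^\rT Q(t)|\<\eps_*+\rho$ for almost all $r\in[s,t]$. Using (\ref{Qrep}) again, together with (\ref{W}),
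\begin{align*}
 \eps(r)^2&=|Q(r)|^2-\Big|Q(t)+\int_r^tM\dot Y\rd\tau\Big|^2\\
 &\<W(r,t)+2\int_r^t\big(Q(\tau)-M(\tau)^\rT Q(t)\big)^\rT\dot Y(\tau)\rd\tau
 \<W(s,t)+2\rho(\eps_*+\rho).
\end{align*}
Hence $(\eps_*-\rho)^2\<W(s,t)+3\rho^2$, and $\eps_*\<\sqrt{W(s,t)}+3\rho$. By (\ref{Zrep}) and the admissibility of $\kappa I_p$, we have $|Z(t)-Z(r)|\<\eps_*/\sqrt\kappa+2\rho$ for almost all $r\in[s,t]$, and by continuity for $r=s$. It remains to recall that $\kappa\<1$.
\end{proof}

\begin{thm}
\label{th:small}
Let $A$ be Hurwitz and $E=kE_0$, where the matrix $K_0:=CA^{-1}E_0$ is symmetric. There is a $c_0>0$, depending only on $A,C,E_0$, such that the system (\ref{xy}), (\ref{back}) is convergent for every convex body $\Theta$ and every gain $0<k\<c_0\kappa(\Theta)$.
\hfill$\square$
\end{thm}
\begin{proof}
Take $c_0\<1$ small enough for $F$ to be Hurwitz when $k\<c_0$. Below, $c$ denotes various constants depending only on $A,C,E_0$. Fix a pair of trajectories and a horizon $\tau>0$. Let $\|\cdot\|$ be the norm in $L_2[0,\tau]$, and put
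$$
 \sigma:=|X(0)|+|Z(0)|,\qquad W:=W(0,\tau),\qquad \mu:=\max_{[0,\tau]}|Z|.
$$
Extend $Z$ by the value $Z(0)$ to negative times, and split it as $Z=\overline Z+\zeta$, where
$$
 \overline Z(t):=\int_0^{+\infty}\re^{-r}Z(t-r)\rd r.
$$
Then $\zeta$ is the time derivative of $\overline Z$, and $\zeta(0)=0$. By (\ref{disp}), Fubini's theorem and Young's convolution inequality, $\sqrt\kappa\,\|Z-Z(\cdot-r)\|\<\sqrt{rW}+5r\|\dot Y\|$. Averaging with the weight $\re^{-r}$ gives
\begin{equation}
\label{zeta1}
 \sqrt\kappa\,\|\zeta\|\<\sqrt W+5\|\dot Y\|.
\end{equation}
The function $V:=X+kA^{-1}E_0\overline Z$ satisfies
$$
 \dot V=AV+k(I_n+A^{-1})E_0\zeta,\qquad \dot X=AV+kE_0\zeta,\qquad Y=CV-kK_0\overline Z.
$$
Since $A$ is Hurwitz,
\begin{equation}
\label{lin}
 \|V\|+\|\dot X\|\<c(\sigma+k\|\zeta\|),\qquad \max_{[0,\tau]}|X|\<c(\sigma+k\mu).
\end{equation}
As $k\<c_0\sqrt\kappa$, substitution into (\ref{zeta1}) shows that, for small $c_0$,
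\begin{equation}
\label{zeta2}
 \kappa\|\zeta\|^2\<c(W+\sigma^2).
\end{equation}
Now $W=|Z(0)|^2-|Z(\tau)|^2+2\int_0^\tau Y^\rT(\dot\zeta+\zeta)\rd t$. Integration by parts and the symmetry of $K_0$ lead to
\begin{align*}
 W+|Z(\tau)|^2
 &=|Z(0)|^2+2Y(\tau)^\rT\zeta(\tau)-k\overline Z^\rT K_0\overline Z\Big|_0^\tau+2\int_0^\tau(CV-\dot Y)^\rT\zeta\rd t\\
 &\<c\big(\sigma^2+\sigma\mu+k\mu^2+\sigma\|\zeta\|+k\|\zeta\|^2\big).
\end{align*}
By (\ref{zeta2}), $k\|\zeta\|^2\<cc_0(W+\sigma^2)$. After decreasing $c_0$ once more and splitting the mixed products into squares, we obtain
$$
 \tfrac12W+|Z(\tau)|^2\<c\sigma^2/\kappa+\tfrac12\mu^2.
$$
This holds for every $\tau$, and $\mu$ is nondecreasing in $\tau$. Hence $\mu^2+W\<c\sigma^2/\kappa$ uniformly in $\tau$, which, with (\ref{lin}), is the first relation in (\ref{two}). Moreover, $W(0,+\infty)$ is finite, and $\dot X$ is square integrable over $\mR_+$ by (\ref{lin}), (\ref{zeta2}). The increments of $X$, and by (\ref{disp}) those of $Z$, over intervals of length $T$ therefore tend to zero. Lemma~\ref{lem:conv} completes the proof.
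\end{proof}

\section{\bf Chaotic regimes for inadmissible gains}
\label{sec:chaos}

Let $F$ be Hurwitz. For a periodic input $w$, let $\xi$ be the periodic solution of $\dot\xi=F\xi+Bw$, and let $\eta:=C\xi$ be the output of this backlash-free loop. In terms of $e:=x-\xi$, the system takes the form
\begin{equation}
\label{red}
 \dot e=Fe+Eq,\qquad \dot q+C\dot e+\dot\eta\in N_\Theta(q).
\end{equation}
For the moment, we regard $\eta$ as a freely chosen absolutely continuous function on a bounded interval, and call it a \emph{reference}. Let $\Phi_\eta$ be the map which takes the initial state $(e,q)$ of (\ref{red}) to the terminal one. By (\ref{mono}) and the Gronwall--Bellman lemma, on a fixed interval $\Phi_\eta$ depends continuously on $\dot\eta\in L_1$, uniformly over the initial states.

We will steer all the states in a small neighbourhood of the origin at once, using the magnified coordinates $(X,Q):=(e,q)/\delta$ and $Z:=Q+CX$. A continuous map $\Psi$ of $\mR^{n+p}$ into itself is called \emph{realisable} if, for every compact set, every $\eps>0$ and all sufficiently small $\delta>0$, there is a reference $\eta$ such that $|\delta^{-1}\Phi_\eta(\delta\omega)-\Psi(\omega)|\<\eps$ for all $\omega$ in that set. Locally uniform limits of realisable maps are realisable. So are their compositions, by concatenation of references and uniform continuity on compact sets.

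\begin{lem}
\label{lem:real}
The following maps are realisable:
\begin{itemize}
\item[(a)] the time-$t$ map $G_t$ of the equations $\dot X=AX+EZ$, $\dot Z=0$, for any $t\>0$;
\item[(b)] $(X,Q)\mapsto(X,H(Q))$, where $H$ is the metric projection onto a half-space $\{Q:\nu^\rT Q\>a\}$ with $\nu\in\cN$, $a\in\mR$;
\item[(c)] $(X,Q)\mapsto(X,MQ)$, for any $M\in\cL$;
\item[(d)] the reset $(X,Q)\mapsto(X,0)$. Here, after $\delta$ is fixed, the reference can still be given any net increment and an arbitrarily large oscillation.
\end{itemize}
\hfill$\square$
\end{lem}
\begin{proof}
Part (a) is obtained with a constant reference, since for small $\delta$ the point $q$ stays in the interior of $\Theta$.

For the other parts, let $-\eta$ traverse a polygonal path $\gamma$ in time $\delta^2$. Since $q\in\Theta$, the velocity $\dot e$ is bounded independently of the path. Hence $e$ changes by $O(\delta^2)$ and, by (\ref{mono}), $q$ differs by $O(\delta^2)$ from the solution of
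\begin{equation}
\label{fast}
 \dot q-\dot\gamma\in N_\Theta(q).
\end{equation}
These errors vanish after magnification, so that only (\ref{fast}) needs to be considered. A short segment realises any translation of $Q$.

In (b), we may assume, by passing to limits, that $\nu$ is the normal at a regular point $u$. Let $\Theta$ contain the ball of radius $\rho$ about the origin, so that $\nu^\rT u\<-\rho$. To treat the states with $|Q|\<r$, put $h:=(r+|a|+1)/\rho$, let $\delta<1/h$, and take the path with the vertices
$$
 0,\qquad (1-h\delta)u,\qquad u-a\delta\nu,\qquad (1-h\delta)u,\qquad 0.
$$
If $|Q'|\<h\rho$, the segment joining $\delta Q'$ to $(1-h\delta)u+\delta Q'$ lies in $\Theta$. The first leg is therefore a translation. On the two middle legs, the variable $(q-u)/\delta$ starts at $Q-hu$, is driven by the displacement $hu-a\nu$ and then by its opposite, and is confined to $\Theta_\delta:=(\Theta-u)/\delta$.

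Suppose first that $\Theta_\delta$ is replaced with the half-space $\Theta_0:=\{Q:\nu^\rT Q\>0\}$. Since $\nu^\rT(hu-a\nu)<0$, the first displacement ends at $P_{\Theta_0}(Q-a\nu)=H(Q)-a\nu$. The second is unobstructed and ends at $H(Q)-hu$. Denote this solution by $q_0$, and the one in $\Theta_\delta$ by $q_\delta$. Because $u$ is regular, the sets $\Theta_\delta$ increase to a dense subset of $\Theta_0$ as $\delta\to0+$. Hence $q_0$ stays within a distance $\eps_\delta\to0$ of $\Theta_\delta$, uniformly over $|Q|\<r$, while $q_\delta\in\Theta_0$. By the definition of the normal cones, the derivative of $|q_\delta-q_0|^2$ is at most $2\eps_\delta$ times the magnitude of the normal reaction acting on $q_\delta$. This magnitude does not exceed the speed of the magnified path, whose length is independent of $\delta$. The middle legs thus end at $Q'-hu$ with $Q'=H(Q)+o(1)$. As $|H(Q)|\<r+|a|$, we have $|Q'|\<h\rho$ for small $\delta$, and the last leg translates the state to $\delta Q'$. This proves (b).

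For $a\>|Q|$, we have $H(Q)-a\nu=(I_p-\nu\nu^\rT)Q$. Compositions and limits now give (c).

For (d), let $q_*$ be a point of $\Theta$ farthest from the origin. Use three legs with the displacements $\beta$, $Lq_*$ and $-q_*$, where $\beta\in\mR^p$ is arbitrary. Since $2q_*^\rT(q-q_*)\<-|q-q_*|^2$ on $\Theta$, the second leg multiplies the distance to $q_*$ by at most $\re^{-L/2}$. The third takes $q_*$ to $0$ and does not increase distances. The terminal value of $|q|$ is thus at most $\re^{-L/2}\,{\rm diam}\,\Theta$ for every $\beta$. We can take $L$ as large as we wish and then choose $\beta$ to obtain the required net increment.
\end{proof}

These operations can be combined so as to stretch and fold a segment of states.

\begin{thm}
\label{th:chaos}
Let $\Theta$ be a convex body, and suppose that
\begin{itemize}
\item[(i)] $A+EPC$ is Hurwitz for every orthogonal projection matrix $P$ of order $p$;
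\item[(ii)] the transfer function $C(sI_n-A)^{-1}B$ has rank $p$ for some $s$;
\item[(iii)] the static gain $K$ is symmetric, positive definite and not admissible for $\Theta$ (for example, $K\succ\kappa I_p$).
\end{itemize}
Then the system (\ref{xy}), (\ref{back}) is chaotic under some trigonometric polynomial input, and under all inputs of the same period which are sufficiently close to it in $L_1$. The oscillation $\max_{s,t}|\eta(s)-\eta(t)|$ of the backlash-free response can be made arbitrarily large.
\hfill$\square$
\end{thm}
\begin{proof}
Taking $P=I_p$ in (i) shows that $F$ is Hurwitz. We use the notation (\ref{hat}).

\emph{Step 1: steady states.} In the coordinates $(X,Q)$, the equilibria of $G_t$ are $\bs(Z):=(-A^{-1}EZ,\Gamma Z)$. As $A$ is Hurwitz, $G_t$ converges as $t\to+\infty$ to the realisable map $G_\infty(X,Q)=\bs(Q+CX)$. Any map $(X,Q)\mapsto(X,H(Q))$, followed by $G_\infty$, acts on the steady states as
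\begin{equation}
\label{act}
 \bs(Z)\mapsto\bs\big(H(\Gamma Z)-KZ\big).
\end{equation}
In particular, $M\in\cL$ acts as $\bs(Z)\mapsto\bs(\wh MZ)$.

\emph{Step 2: collapse onto a line.} By (\ref{span}), $\cN$ contains a basis of $\mR^p$. Let $v$ be any vector of the dual basis, scaled to unit length. It spans the orthogonal complement of $p-1$ normals, so that $vv^\rT\in\cL$. Put $P:=I_p-vv^\rT$. The operation $Q\mapsto vv^\rT Q$ replaces $Z$ with $PCX+vv^\rT Z$. Like $G_t$, it preserves $\sigma:=v^\rT Z$. Alternating it $J$ times with $G_{t/J}$ and letting $J\to+\infty$, we realise the time-$t$ map of
$$
 \dot X=(A+EPC)X+Ev\sigma,\qquad Z=PCX+v\sigma.
$$
By (i), the state tends to an equilibrium as $t\to+\infty$. There, $AX+EZ=0$, the vector $Q=\Gamma Z$ is parallel to $v$, and $v^\rT Z=\sigma$. Hence the rank-one map
\begin{equation}
\label{Pi}
 \Pi(X,Q):=v^\rT(Q+CX)\,\bs(b),\qquad b:=\frac{\Gamma^{-1}v}{v^\rT\Gamma^{-1}v},
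\end{equation}
is realisable. Note that $v^\rT b=1$ and $\alpha:=v^\rT Kb>0$, since $K\Gamma^{-1}\succ0$.

\emph{Step 3: stretching.} By (iii) and (\ref{key}), there is an $M\in\cL$ for which $\wh M$ expands some vector in the norm $\|\cdot\|_\Gamma$. The matrix $\Lambda:=\wh{M^\rT}\wh M$ is self-adjoint and positive semidefinite for the corresponding inner product, and has an eigenvalue greater than $1$. The $p$ possible vectors $\Gamma^{-1}v$ span $\mR^p$. We fix $v$ so that $\Gamma^{-1}v$ has a nonzero component in the eigenspace for this eigenvalue. Then
$$
 \lambda_j:=v^\rT\Lambda^jb=\frac{(\Gamma^{-1}v)^\rT\Gamma\Lambda^j(\Gamma^{-1}v)}{v^\rT\Gamma^{-1}v}\to+\infty,\qquad j\to+\infty.
$$
By (\ref{act}) and (\ref{Pi}), some realisable map takes $\sigma\bs(b)$ to $\lambda_j\sigma\bs(b)$ for all $\sigma\in\mR$.

\emph{Step 4: folding.} By (\ref{span}) and compactness, finitely many half-spaces $\{Q:\nu^\rT Q\>-1\}$ with $\nu\in\cN$ have a bounded intersection. It contains the unit ball and lies in an open ball of some radius $r$ about the origin. Choose $0<\sigma_1<\sigma_2$ with $\sigma_1|\Gamma b|\<1$ and $\alpha\sigma_2>r$. From any starting point, cyclic projections onto these half-spaces converge to a point of their intersection \cite{BC_2017}. A finite composition $H$ of them therefore satisfies $|H(\pm\sigma_2\Gamma b)|\<r$, and it fixes every point of the unit ball. By (\ref{act}) and (\ref{Pi}), some realisable map takes $\sigma\bs(b)$ to $\phi(\sigma)\bs(b)$, where
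$$
 \phi(\sigma):=v^\rT H(\sigma\Gamma b)-\alpha\sigma.
$$
We have $\phi(\pm\sigma_1)=\pm\sigma_1$ and $\phi(\sigma_2)<0<\phi(-\sigma_2)$. Thus $\phi$ has opposite signs at the endpoints of each of the intervals $[-\sigma_2,-\sigma_1]$ and $[\sigma_1,\sigma_2]$.

\emph{Step 5: the cycle.} Apply the reset, the collapse, the folding and the stretching, in this order. With $\ell(X,Q):=v^\rT CX$ and $\omega_*:=-\bs(b)/\alpha$, we have $\ell(\omega_*)=1$, and the composition is
$$
 \omega\mapsto f(\ell(\omega))\,\omega_*,\qquad f:=-\alpha\lambda_j\phi.
$$
For large $j$, the function $f$ and the two intervals of Step~4 meet the conditions of Lemma~\ref{lem:horse} in Appendix~B. Fix $\delta$ and a reference $\eta$ on an interval $[0,T]$ which realise this composition, on the sets provided by that lemma, with an error of at most half its tolerance. By Lemma~\ref{lem:real}(d), the part of the reference which implements the reset can be chosen last, so that $\eta(T)=\eta(0)$ and the oscillation of $\eta$ is as large as required.

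\emph{Step 6: the input.} By (ii), the rational matrix
$$
 C(sI_n-F)^{-1}B=\big(I_p-C(sI_n-A)^{-1}E\big)^{-1}C(sI_n-A)^{-1}B
$$
has rank $p$ for all but finitely many $s$. Appending a short constant piece to $\eta$ changes $\Phi_\eta$ arbitrarily little on compact sets. We may therefore assume that the rank is $p$ at all the points $s=2\pi i l/T$ with integer $l\ne0$, since this excludes only countably many $T$. Every $T$-periodic trigonometric polynomial with zero mean is then the derivative of the backlash-free response to some trigonometric polynomial input. As $\dot\eta$ has zero mean, such polynomials approximate it in $L_1[0,T]$. For a close enough approximation, Lemma~\ref{lem:horse} applies to the magnified Poincar\'e map of (\ref{red}), and the substitution $x=\xi+e$ transfers its conclusion to the original system. The same holds for nearby inputs, because $\dot\eta$ depends continuously on $w$ in $L_1$.
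\end{proof}

Condition (i) says that the loop is stable when it is closed linearly along any subspace. It holds for all sufficiently small $E$. Theorems~\ref{th:small} and \ref{th:chaos} therefore combine as follows.

\begin{cor}
\label{cor:weak}
Let $A$ be Hurwitz, let (ii) hold, and let $E=kE_0$, where $K_0=CA^{-1}E_0$ is symmetric and positive definite. There are $c_0,k_0>0$, independent of $\Theta$, such that the system is convergent for $0<k\<c_0\kappa$, and is chaotic under some periodic input for $\kappa/\lambda_{\min}(K_0)<k<k_0$. In particular, it is convergent for all sufficiently small $k>0$ if and only if $\kappa(\Theta)>0$.
\hfill$\square$
\end{cor}

As an example, take the planar oscillator $\ddot y+d\dot y+y=w-kz$ with damping $d>0$. It satisfies (i) and (ii) for every $k>0$, and $K=kI_2$. With a polygonal clearance, it is convergent for small $k$. With a circular clearance, it is chaotic under some periodic force for every $k>0$ and every $d>0$.

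There is no conflict with \cite{VP_2019}. The estimate there involves the ratio of bounds on the mean and peak speeds of the backlash output, whereas our references alternate short bursts with long pauses. Theorem~\ref{th:chaos} shows that a large oscillation of $\eta$, and the long output path which it forces, do not by themselves ensure convergence.

\section{\bf Exact gain margin for first-order plants}
\label{sec:exact}

We now remove the gap between the two bounds for the plant
\begin{equation}
\label{lag}
 \dot x=-x-Kz+w,\qquad y=x,
\end{equation}
where $n=m=p$ and $K$ is symmetric and positive definite. Its static gain is $K$, and the time constant is set to $1$ by the choice of time scale.

\begin{thm}
\label{th:exact}
For any convex body $\Theta$, the system (\ref{lag}), (\ref{back}) is convergent if $K$ is admissible for $\Theta$. Otherwise, it is chaotic under some trigonometric polynomial inputs of arbitrarily large amplitude. In particular, for $K=kI_p$ with $k>0$, the system is convergent if and only if
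$$
 k\<\kappa(\Theta).
$$
\hfill$\square$
\end{thm}
\begin{proof}
For any orthogonal projection $P$, the eigenvalues of $KP$ are nonnegative, so that $-I_p-KP$ is Hurwitz. Conditions (i), (ii) of Theorem~\ref{th:chaos} hold, which settles the inadmissible case.

Let $K$ be admissible and the input be bounded and $T$-periodic. For a pair of trajectories, put $U:=\dot Y=-Y-KZ$. Fix $t>0$, take $M$ from Lemma~\ref{lem:rep}, and define on $[0,t]$ the functions
$$
 g:=(I_p-M)U,\qquad a(r):=Z(t)-\int_r^tg\,\rd\tau.
$$
Then $\dot a=g$ and, by (\ref{Zrep}), $a=Y+MQ$ almost everywhere. By continuity, $|a(0)|\<|Y(0)|+|Q(0)|$. Furthermore,
$$
 a+g=Y+M(Z-Y)-(I_p-M)(Y+KZ)=\wh MZ.
$$
In view of (\ref{key}) and the admissibility of $K$,
$$
 \frac{\rd}{\rd r}\|a\|_\Gamma^2=\|a+g\|_\Gamma^2-\|a\|_\Gamma^2-\|g\|_\Gamma^2\<\|Z\|_\Gamma^2-\|a\|_\Gamma^2-|g|^2.
$$
Since $a(t)=Z(t)$, integration gives
\begin{equation}
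\label{mem}
 \|Z(t)\|_\Gamma^2+\int_0^t\re^{r-t}|g(r)|^2\rd r
 \<V(t):=\re^{-t}V_0+\int_0^t\re^{r-t}\|Z(r)\|_\Gamma^2\rd r,
\end{equation}
where $V_0:=\lambda_{\max}(\Gamma)(|Y(0)|+|Q(0)|)^2$. The function $V$ does not involve $M$, and $\dot V=-\Delta$, where $\Delta:=V-\|Z\|_\Gamma^2\>0$ by (\ref{mem}). Hence
\begin{equation}
\label{Delta}
 \|Z\|_\Gamma^2\<V_0,\qquad 0\<\Delta\<V_0,\qquad \int_0^{+\infty}\Delta\,\rd t\<V_0.
\end{equation}
Together with $\dot Y=-Y-KZ$, this proves the first relation in (\ref{two}).

To prove the second, note that $|(I_p-M^\rT)U|^2\<2U^\rT(I_p-M)U\<2|U||g|$, as $M$ is a contraction. Taking the inner product of (\ref{Zrep}) with $U(r)$ yields
$$
 |U(r)^\rT(Z(t)-Z(r))|\<|Q(r)|\sqrt{2|U(r)||g(r)|}+|U(r)|\int_r^t|g|\rd\tau.
$$
The functions $Q$, $U$ and $\Delta$ are bounded, and $\int_{t-1}^t|g|^2\rd r\<\re\Delta(t)$ for $t\>1$ by (\ref{mem}). Therefore,
\begin{equation}
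\label{orth}
 \int_{t-1}^t|U(r)^\rT(Z(t)-Z(r))|\rd r\<c\Delta(t)^{1/4},\qquad t\>1,
\end{equation}
with $c$ independent of $t$. By (\ref{Delta}) and H\"older's inequality, the integral of the right-hand side over $[\tau,\tau+1]$ vanishes as $\tau\to+\infty$.

The pair $(Y,Z)$ is bounded and Lipschitz, since the input and both trajectories are bounded and $|\dot z|\<|\dot y|$. Any sequence of its time shifts, by amounts tending to $+\infty$, thus has a subsequence converging locally uniformly to a bounded Lipschitz pair on $\mR$. Keeping the same letters for the limit, we have $\dot Y=U=-Y-KZ$ and, by (\ref{orth}) and continuity,
$$
 U(r)^\rT(Z(t)-Z(r))=0,\qquad t-1\<r\<t.
$$
Differentiating in $t$ and then letting $r\to t-$ gives $U^\rT\dot Z=0$ almost everywhere. Since $\dot U=-U-K\dot Z$, it follows that
$$
 \frac{\rd}{\rd t}\|U\|_{K^{-1}}^2=-2\|U\|_{K^{-1}}^2.
$$
As $U$ is bounded on the whole line, $U=0$, so that $Y$ and $Z=-K^{-1}Y$ are constant. All the limits being constant, the second relation in (\ref{two}) holds, and Lemma~\ref{lem:conv} applies.
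\end{proof}

For the first-order plant with $K=kI_p$, the gain margin is therefore $1$ for a scalar backlash or a rectangular clearance. It is positive but at most $\pi^2/(2N)$ for a regular $2N$-gon, and zero for every strongly convex clearance in dimension two or higher.

\section{\bf Conclusion}
\label{sec:conc}

We have related the convergence of a backlash loop under all periodic inputs to a single index of the backlash set. For first-order plants, this index is the exact boundary between convergence and chaos. For the higher-order plants of Corollary~\ref{cor:weak}, its positivity is necessary and sufficient for convergence under weak feedback. Strong convexity in dimension two or higher makes the index vanish.

The results have several limits. For higher-order plants, we have obtained bounds on the margin rather than its value, and nonsymmetric static gains are not covered. The chaotic inputs, including their periods, are designed for the given system, and the chaotic set is not shown to be attracting. It would also be of interest to find an explicit counterpart of the porosity criterion in dimensions three and higher.

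\appendix
\section*{\bf A. Increments of the metric projection}

\begin{lem}
\label{lem:proj}
For any $u,u'\in\mR^p$, there is an $M\in\cM$ such that $P_\Theta(u)-P_\Theta(u')=M(u-u')$.
\hfill$\square$
\end{lem}
\begin{proof}
Let $S$ be the intersection of finitely many supporting half-spaces of $\Theta$ at regular points. The space is covered by finitely many polyhedral cells, on each of which $P_S$ coincides with the projection onto the affine hull of a face of $S$. The linear part of the latter is the orthogonal projection onto an intersection of hyperplanes $\nu^\bot$ with $\nu\in\cN$ (or is $I_p$), and so belongs to $\cL$. Dividing the segment from $u'$ to $u$ according to these cells gives $P_S(u)-P_S(u')=M_S(u-u')$ with $M_S\in\cM$.

The body $\Theta$ is the intersection of countably many such half-spaces, and hence of a decreasing sequence of such polyhedra $S_j$. Then $P_{S_j}\to P_\Theta$ pointwise, and any cluster point of the matrices $M_{S_j}$ in the compact set $\cM$ has the required property.
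\end{proof}

\section*{\bf B. A horseshoe for maps close to an interval map}

The following is a simple case of the method of covering relations \cite{ZG_2004}, and its proof is included for the reader's convenience.

\begin{lem}
\label{lem:horse}
Let $\ell$ be a linear functional on $\mR^d$, let $\ell(\omega_*)=1$, and let $f:\mR\to\mR$ be continuous. Suppose $D_0,D_1\subset[-\sigma_2,\sigma_2]$ are disjoint compact intervals such that $f>\sigma_2$ at one endpoint of each and $f<-\sigma_2$ at the other. Then there are disjoint compact sets $S_0,S_1\subset\mR^d$ and a tolerance $\eps>0$ with the following property. If a continuous map $\Phi$ satisfies $|\Phi(\omega)-f(\ell(\omega))\omega_*|\<\eps$ on $S_0\cup S_1$, then every binary sequence $(i_j)_{j\>0}$ is followed by an orbit $\omega_{j+1}=\Phi(\omega_j)$ with $\omega_j\in S_{i_j}$. The orbit can be chosen $J$-periodic if the sequence is $J$-periodic.
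\hfill$\square$
\end{lem}
\begin{proof}
Write $\omega=\sigma\omega_*+\beta$ with $\beta\in\ker\ell$, identify $\ker\ell$ with $\mR^{d-1}$, and let $\Phi_1,\Phi_2$ be the corresponding components of $\Phi$. Put $S_i:=D_i\x[-1,1]^{d-1}$. For small $\eps$, the values of $\Phi_2$ lie in $(-1,1)^{d-1}$, while $\Phi_1>\sigma_2$ on one end face of each $S_i$ and $\Phi_1<-\sigma_2$ on the other. Given a $J$-periodic sequence, consider on the box $S_{i_0}\x\ldots\x S_{i_{J-1}}$ the functions
$$
 \Phi_1(\omega_j)-\ell(\omega_{j+1}),\qquad \beta_j-\Phi_2(\omega_{j-1}),
$$
with indices modulo $J$. The first has opposite signs on the two faces where $\ell(\omega_j)$ is extreme. Each coordinate of the second has opposite signs on the two faces where that coordinate of $\beta_j$ is extreme. By the Poincar\'e--Miranda theorem, these functions have a common zero, which is the required periodic orbit. An arbitrary sequence is a limit of periodic ones, and its orbit is obtained by compactness.
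\end{proof}

\end{document}
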